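# Consistency of Conditional Optimal Transport, One Weight at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Optimal Transport (OT) between two conditional distributions that are observed only through $m$ samples from each joint distribution. Manupriya, Das, Biswas and SakethaNath proposed a kernel-regularized estimator for this problem. Their main theorem gives a general excess-risk bound, a rate of $O(1/m^{1/4})$ for neural generators, and asymptotic optimality. Its proof relies on a vector-contraction inequality and on Rademacher bounds for neural networks. We give a short proof that needs neither result and uses no covering numbers. The idea is to compare the loss on each sample with one randomly chosen weight of the network, which reduces the complexity term to the length of a simple random walk. The only result we import, beyond basic measure theory, is McDiarmid's inequality.

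## 1 INTRODUCTION

Optimal Transport compares two distributions through the cheapest coupling between them. In many learning problems the two distributions depend on a covariate, and each covariate value is seen only once. The marginal constraints of OT then involve conditionals that cannot be read off from the data. Manupriya et al. (2024) address this Conditional Optimal Transport (COT) problem by replacing the constraints with kernel least-squares penalties. Their Theorem 1 asserts that the resulting estimator is consistent.

The difficult step in that theorem is to show that, for a neural generator, the penalties have Rademacher complexity $O(1/\sqrt m)$. A union bound over a grid of weights loses a logarithm. The original proof therefore passes from the loss to the outputs of the network by vector contraction, and then quotes complexity bounds for those outputs.

In this paper, we pass from the loss directly to the weights. Changing one weight changes the loss by at most a proportional amount, so the loss is Lipschitz for the $\ell_1$ norm of the weights. Up to scale, the $\ell_1$ norm of a vector is the mean absolute value of a random coordinate. This identity lets us replace each loss in the Rademacher sum by one random weight. The sum is then linear in the weights, and Cauchy–Schwarz bounds it. Table 1 compares the ingredients.

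**Table 1:** Tools needed for the finite-sample statements. The entropy route is described in §3.

| | Manupriya et al. (2024) | Entropy route | This paper |
|---|:-:|:-:|:-:|
| Symmetrization and McDiarmid's inequality | yes | yes | yes |
| Khintchine's inequality (inside vector contraction) | yes | no | no |
| Rademacher bounds for neural networks | yes | no | no |
| Covering numbers and chaining | no | yes | no |

**Contributions**

- We bound the complexity term for neural generators from first principles, in a few lines.
- We obtain the general excess-risk bound without a separate deviation lemma and with smaller constants.
- We derive asymptotic optimality, almost surely, from a single inequality. As in the original proof, optimality is relative to the model and the penalty weight must diverge. An example shows that neither qualification can be dropped.

## 2 PRELIMINARIES

Let $\mathcal X,\mathcal Y$ be compact Hausdorff spaces, and let the cost $c:\mathcal Y\times\mathcal Y\to\mathbb R$ be bounded and measurable. We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\epsilon_1,\epsilon_2,\dots$ for independent uniform signs. Suprema over a general model are assumed measurable. For the neural models below, this follows from continuity in the weights.

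**Maximum Mean Discrepancy (MMD).** Let $k$ be a kernel on $\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For probability measures $\nu,\nu'$, put
$$\mu(\nu)=\int\phi\,d\nu,\qquad \mathrm{MMD}(\nu,\nu')=\|\mu(\nu)-\mu(\nu')\|.$$
Throughout, $k$ is *normalized*: $\|\phi(y)\|=1$ for all $y$. Hence $\mathrm{MMD}\le2$.

When $\mathcal Y\subset\mathbb R^d$, the kernel is *non-expansive* if $\|\phi(y)-\phi(y')\|\le\|y-y'\|$. It is *universal* if $\mathcal H$ is dense in $C(\mathcal Y)$. Universality makes $\mu$ injective, because $\int f\,d\nu=\langle f,\mu(\nu)\rangle$ for $f\in\mathcal H$.

**McDiarmid's Inequality** (McDiarmid, 1989). Let $\Phi$ be a function of $m$ independent random variables that changes by at most $b$ when any one of them is changed. Then, with probability at least $1-\delta$,
$$\Phi\le\mathbb E\Phi+b\sqrt{\tfrac m2\log\tfrac1\delta}.$$

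## 3 RELATED WORK

The closest work is Manupriya et al. (2024), to whom the estimator and the theorem are due. We know of no other published proof. Their argument applies Corollary 4 of Maurer (2016) to the network outputs and then invokes the bounds in Neyshabur (2017). To do so, it replaces an expectation over the generator's noise by the value at a maximizing noise point. That point depends on the two weight vectors being compared, whereas contraction requires inputs fixed in advance, so the step needs a further argument. Our proof leaves the noise inside the expectation.

The order of the bound in our Lemma 1 is known. It follows from entropy estimates for Lipschitz parametric classes together with chaining (van der Vaart, 1998, Example 19.7 and Corollary 19.35). This is the entropy route of Table 1. Generic chaining is also used by van de Geer (2013) for losses that are Lipschitz in each parameter. Up to a factor $\sqrt2$, the lemma also follows by applying Theorem 3 of Maurer (2016) to the weight vector.

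Our proof of the lemma borrows the term-by-term replacement of Meir and Zhang (2003), in the form given in Lemma 7 of Maurer (2016). Maurer uses a random vector with independent coordinates, and needs a Khintchine inequality to compare it with the Euclidean norm. We use a random vector with one nonzero coordinate, for which the comparison with the $\ell_1$ norm is an identity.

The other ingredients are classical. They are symmetrization (see Bartlett and Mendelson, 2002), Lipschitz dependence of a network on its weights (see Anthony and Bartlett, 1999), the regression view of conditional embeddings (Grünewälder et al., 2012), and the convergence argument for penalty methods (Nocedal and Wright, 2006, Chapter 17).

More recently, Chatterjee et al. (2025) and Martino et al. (2026) analyzed conditional generators trained with MMD losses. The former use a nearest-neighbor estimator, and the latter obtain fast rates through metric entropy and localization. These results concern fitting one conditional distribution, with no transport cost in the objective.

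## 4 PROBLEM FORMULATION

Let $P_1=s_{X,Y}$ and $P_2=t_{X',Y'}$ be the two joint distributions, with conditionals $P_j(\cdot|x)$. Manupriya et al. (2024) assume that both covariate marginals are positive everywhere. We take this to mean that they give positive mass to every nonempty open subset of $\mathcal X$.

A *plan* $\pi$ measurably assigns to each $x$ a probability measure $\pi(\cdot,\cdot|x)$ on $\mathcal Y\times\mathcal Y$, with marginals $\pi_1(\cdot|x)$ and $\pi_2(\cdot|x)$. It is *feasible* if $\pi_j(\cdot|x)=P_j(\cdot|x)$ for all $x$ and $j=1,2$. Given a probability measure $a$ on $\mathcal X$, the COT problem is
$$V=\inf_{\pi\text{ feasible}}\mathcal C[\pi],\qquad \mathcal C[\pi]=\int_{\mathcal X}\int_{\mathcal Y\times\mathcal Y}c\;d\pi(\cdot,\cdot|x)\,da(x).\tag{1}$$
A *model* $\Pi$ is a set of plans, and $V_\Pi$ denotes the infimum in (1) over the feasible plans in $\Pi$. We measure violation of the constraints by
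$$\mathcal D[\pi]=\sum_{j=1}^2\int\mathrm{MMD}^2\big(\pi_j(\cdot|x),P_j(\cdot|x)\big)\,dP_j(x,y).$$

### 4.1 Sample-Based Estimation

For $j=1,2$, let $Z_{j1},\dots,Z_{jm}$ be IID samples from $P_j$. For $z=(x,y)$, define the loss
$$\ell_j(\pi;z)=\mathrm{MMD}^2\big(\pi_j(\cdot|x),\delta_y\big)\in[0,4].$$
Given $\lambda_1,\lambda_2>0$, the population and empirical objectives are
$$\mathcal U[\pi]=\mathcal C[\pi]+\sum_{j=1}^2\lambda_j\int\ell_j(\pi;z)\,dP_j(z),\qquad 
\hat{\mathcal U}_m[\pi]=\mathcal C[\pi]+\sum_{j=1}^2\frac{\lambda_j}m\sum_{i=1}^m\ell_j(\pi;Z_{ji}).$$
The two complexity terms, written $\mathcal R_m$ and $\mathcal R'_m$ in the original paper, are
$$\mathcal R_{m,j}(\Pi)=\frac1m\,\mathbb E\sup_{\pi\in\Pi}\sum_{i=1}^m\epsilon_i\,\ell_j(\pi;Z_{ji}).$$

**Neural Generators.** Following §4.2.2 and §S1.2 of Manupriya et al. (2024), we consider a fixed architecture with bounded weights. Here $\mathcal X$ lies in a Euclidean space and $\mathcal Y\subset\mathbb R^d$. The network $g_w=(g_{w,1},g_{w,2})$ is given by
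$$h_0=(x,n),\qquad h_l=\sigma_l(A_lh_{l-1}+b_l),\qquad g_w(x,n)=h_H\in\mathbb R^{2d},$$
where the $\sigma_l$ are fixed Lipschitz maps. The vector $w\in\mathbb R^p$ lists the entries of all $A_l$ and $b_l$, and ranges over a set $W\subset\{\|w\|\le B\}$.

The noise $N$ satisfies $\mathbb E\|N\|<\infty$, as Gaussian noise does. For $w\in W$, the output $g_w(x,N)$ takes values in $\mathcal Y\times\mathcal Y$, and $\pi^w(\cdot,\cdot|x)$ is its law. We call $\Pi=\{\pi^w:w\in W\}$ a *neural model*. Since $\sigma_l$ may be the identity on some coordinates and $W$ may freeze or tie entries, this includes the two-factor generator of the original paper.

The following lemma is all we need to control such a model.

**Lemma 1.** *Let $W\subset\{w\in\mathbb R^p:\|w\|\le B\}$ be nonempty. Let $f_1,\dots,f_m:W\to\mathbb R$ satisfy $|f_i(u)-f_i(v)|\le\Lambda\|u-v\|_1$. Then*
$$\mathbb E\sup_{w\in W}\sum_{i=1}^m\epsilon_if_i(w)\le\Lambda pB\sqrt m.$$

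We now state the consistency theorem.

**Theorem 1.** *Let $\hat\pi_m$ and $\pi^*$ minimize $\hat{\mathcal U}_m$ and $\mathcal U$, respectively, over a model $\Pi$. Put $\Delta_m=\mathcal U[\hat\pi_m]-\mathcal U[\pi^*]$, and let $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$,*
$$\Delta_m\le2\lambda_1\mathcal R_{m,1}(\Pi)+2\lambda_2\mathcal R_{m,2}(\Pi)+4(\lambda_1+\lambda_2)\sqrt{\tfrac2m\log\tfrac2\delta}.$$

2. *Let $\Pi$ be a neural model, let $k$ be non-expansive, and let $\lambda_1=\lambda_2=\lambda$. There is a constant $L$, depending only on the architecture, $B$, $\mathcal X$ and $\mathbb E\|N\|$, such that with probability at least $1-\delta$,*
$$\Delta_m\le\frac{8\lambda}{\sqrt m}\Big(2LpB+\sqrt{2\log\tfrac2\delta}\Big).\tag{2}$$
*For $\lambda=O(m^{1/4})$, the right side is $O(1/m^{1/4})$.*

3. *In the setting of part 2, suppose that $k$ is universal, that $\Pi$ contains a feasible plan, and that $\lambda\to\infty$ with $\lambda=O(m^{1/4})$. Then, almost surely:*

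   (a) *$\mathcal D[\hat\pi_m]\to0$ and $\limsup_m\mathcal C[\hat\pi_m]\le V_\Pi$.*

   (b) *If $c$ is lower semicontinuous, every subsequence of $(\hat\pi_m)$ has a further subsequence that converges, weakly at every $x$, to a feasible plan $\bar\pi$ with $\mathcal C[\bar\pi]\le V_\Pi$. This plan solves (1) over $\Pi$ if $W$ is closed, and solves (1) over all plans if $V_\Pi=V$. In either case $\mathcal C[\hat\pi_m]\to V_\Pi$.*

Both proofs are given in Supplementary §S1. Part 1 implies the original first claim, which has $6$ and $\log(3/\delta)$ in place of $4$ and $\log(2/\delta)$. Parts 2 and 3 together are the original second claim. Lower semicontinuity of $c$ is the usual condition for the minimum in an OT problem to be attained.

### 4.2 Scope of the Asymptotic Claim

The original statement says that the estimator solves the COT problem in the limit whenever $\Pi$ contains a feasible plan. The last sentence of its proof makes two qualifications: the problem is restricted to $\Pi$, and $\lambda\to\infty$. Part 3 states both, because the claim is false without them.

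To see this, let $\mathcal X$ be a point, $\mathcal Y=[-1,1]$, $c(y,y')=(y-y')^2$ and $k(y,y')=e^{-(y-y')^2/2}$. Let $N$ and both conditionals be uniform on $[-1,1]$, so that $V=0$. Take $g_w(n)=(wn,-wn)$ for $w\in[0,1]$. Then $\mathcal C[\pi^w]=4w^2/3$, and only $w=1$ is feasible.

- When $\lambda=m^{1/4}$, part 3 gives $\mathcal C[\hat\pi_m]\to4/3>V$. So a feasible plan in $\Pi$ does not ensure optimality among all plans.
- When $\lambda=1/12$, the fitted weight satisfies $\frac43\hat w_m^2\le\hat{\mathcal U}_m[\pi^0]\le8\lambda=\frac23$. So the estimator stays away from the only feasible plan in $\Pi$.

## 5 CONCLUSION

The consistency theorem for the COT estimator follows from McDiarmid's inequality, a comparison with a random walk, and the usual argument for penalty methods. The rate uses the network only through the Lipschitz estimate (S2), so it holds for any generator with a bounded parameter set that satisfies this estimate. The constant in (2) grows with the number of weights. The original theorem makes no claim about this dependence, and bounds independent of the width would need a different argument.

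## S1 THEORETICAL PROOFS

### S1.1 Proof of Lemma 1

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Let $\xi_1,\dots,\xi_m$ be uniform on the $2p$ vectors $\pm\Lambda p\,e_r$, independent of each other and of the signs. Then
$$f_i(u)-f_i(v)\le\Lambda\|u-v\|_1=\mathbb E|\langle\xi_i,u-v\rangle|.$$
Hence, for any bounded $F:W\to\mathbb R$,
$$\begin{aligned}
2\,\mathbb E\sup_w\big[F(w)+\epsilon_if_i(w)\big]
&=\sup_{u,v}\big[F(u)+F(v)+f_i(u)-f_i(v)\big]\\
&\le\mathbb E\sup_{u,v}\big[F(u)+F(v)+|\langle\xi_i,u-v\rangle|\big]\\
&=2\,\mathbb E\sup_w\big[F(w)+\langle\xi_i,w\rangle\big].
\end{aligned}\tag{S1}$$
In the last step, the absolute value can be dropped because $u$ and $v$ are interchangeable. The supremum then splits into two, which have the same mean because $-\xi_i$ is distributed as $\xi_i$.

Apply (S1) for $i=1,\dots,m$ in turn, each time conditioning on the other $m-1$ terms and taking $F$ to be their sum. Since the $\xi_i$ are independent, centered and of length $\Lambda p$, Cauchy–Schwarz gives
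$$\mathbb E\sup_w\sum_i\epsilon_if_i(w)\le\mathbb E\sup_w\Big\langle\sum_i\xi_i,w\Big\rangle\le B\Big(\mathbb E\Big\|\sum_i\xi_i\Big\|^2\Big)^{1/2}=\Lambda pB\sqrt m.\qquad\blacksquare$$

### S1.2 Proof of Theorem 1

**Part 1.** Put
$$G_j[\pi]=\int\ell_j(\pi;z)\,dP_j(z)-\frac1m\sum_i\ell_j(\pi;Z_{ji}),\qquad\Phi_j=\sup_{\pi\in\Pi}G_j[\pi]-G_j[\pi^*].$$
We have $\mathcal U-\hat{\mathcal U}_m=\lambda_1G_1+\lambda_2G_2$ and $\hat{\mathcal U}_m[\hat\pi_m]\le\hat{\mathcal U}_m[\pi^*]$. Therefore $\Delta_m\le\lambda_1\Phi_1+\lambda_2\Phi_2$.

Let $(\tilde Z_{ji})_i$ be an independent copy of the $j$-th sample. Use $\mathbb EG_j[\pi^*]=0$, Jensen's inequality, and the fact that swapping $Z_{ji}$ with $\tilde Z_{ji}$ preserves their joint law:
$$\mathbb E\Phi_j\le\mathbb E\sup_{\pi\in\Pi}\frac1m\sum_i\epsilon_i\big(\ell_j(\pi;\tilde Z_{ji})-\ell_j(\pi;Z_{ji})\big)\le2\mathcal R_{m,j}(\Pi).$$
Since $0\le\ell_j\le4$, changing one sample point changes $\Phi_j$ by at most $8/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
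$$\Phi_j\le2\mathcal R_{m,j}(\Pi)+4\sqrt{\tfrac2m\log\tfrac2\delta}.$$
A union bound over $j=1,2$ proves part 1.

**Part 2.** For weights in the cube $[-B,B]^p\supset W$, the layers have uniformly bounded Lipschitz constants and uniformly bounded values at $0$. Since $\mathcal X$ is bounded, every $\|h_l\|$ is at most a constant times $1+\|n\|$.

Changing one weight by $t$ moves one vector $A_lh_{l-1}+b_l$ by at most $(1+\|h_{l-1}\|)|t|$, and the rest of the network amplifies this by a bounded factor. Passing from $u$ to $v$ one weight at a time, which stays in the cube, and averaging over the noise, we obtain a constant $L$ with
$$\mathbb E\|g_u(x,N)-g_v(x,N)\|\le L\|u-v\|_1\qquad(x\in\mathcal X,\ u,v\in W).\tag{S2}$$

The squared norm is $4$-Lipschitz on the ball of radius $2$ in $\mathcal H$, and $\phi$ is non-expansive. So, for $z=(x,y)$,
$$|\ell_j(\pi^u;z)-\ell_j(\pi^v;z)|\le4\big\|\mathbb E\big[\phi(g_{u,j}(x,N))-\phi(g_{v,j}(x,N))\big]\big\|\le4L\|u-v\|_1.$$
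Conditionally on the sample, apply Lemma 1 with $f_i(w)=\ell_j(\pi^w;Z_{ji})$. This gives $\mathcal R_{m,j}(\Pi)\le4LpB/\sqrt m$, and part 1 yields (2).

**Part 3(a).** Under $P_j$ we have $\mathbb E[\phi(Y)\mid X]=\mu(P_j(\cdot|X))$. When $\ell_j$ is expanded around this conditional mean, the cross term has mean zero. Thus $\mathcal U[\pi]$ equals $\mathcal C[\pi]+\lambda\mathcal D[\pi]$ plus a term independent of $\pi$. Every feasible $\pi\in\Pi$ satisfies $\mathcal D[\pi]=0$ and $\mathcal U[\hat\pi_m]\le\mathcal U[\pi]+\Delta_m$. Taking the infimum over these plans gives
$$\mathcal C[\hat\pi_m]+\lambda\,\mathcal D[\hat\pi_m]\le V_\Pi+\Delta_m.\tag{S3}$$
By (2) with $\delta=m^{-2}$ and the Borel–Cantelli lemma, $\Delta_m\to0$ almost surely. Since $\mathcal C$ is bounded, $\mathcal D\ge0$ and $\lambda\to\infty$, (S3) gives (a).

**Part 3(b).** Write $\hat\pi_m=\pi^{\hat w_m}$. As $W$ is bounded, every subsequence has a further subsequence along which $\hat w_m$ converges to some $\bar w$. Along it, $g_{\hat w_m}\to g_{\bar w}$ pointwise. Since $\mathcal Y$ is closed, $\bar\pi=\pi^{\bar w}$ is a plan, and $\hat\pi_m\to\bar\pi$ weakly at every $x$. By (a), bounded convergence gives $\mathcal D[\bar\pi]=0$, and Fatou's lemma gives $\mathcal C[\bar\pi]\le V_\Pi$.

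To check feasibility at every $x$, let $\pi^{w_0}\in\Pi$ be feasible. Then
$$\mathrm{MMD}\big(\bar\pi_j(\cdot|x),P_j(\cdot|x)\big)=\big\|\mathbb E\big[\phi(g_{\bar w,j}(x,N))-\phi(g_{w_0,j}(x,N))\big]\big\|,$$
which is continuous in $x$ by bounded convergence. Since $\mathcal D[\bar\pi]=0$, it vanishes almost everywhere for a measure of full support, and hence everywhere. As $\mu$ is injective, $\bar\pi$ is feasible.

If $W$ is closed, then $\bar\pi\in\Pi$. In that case, and also when $V_\Pi=V$, feasibility gives $\mathcal C[\bar\pi]\ge V_\Pi$, so $\bar\pi$ is optimal as claimed. Along the chosen subsequence,
$$V_\Pi\le\mathcal C[\bar\pi]\le\liminf\mathcal C[\hat\pi_m]\le\limsup\mathcal C[\hat\pi_m]\le V_\Pi.$$
The initial subsequence was arbitrary, so $\mathcal C[\hat\pi_m]\to V_\Pi$. $\blacksquare$
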